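\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ldim}{\mathrm{Ldim}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\logit}{\mathrm{logit}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dist}{\mathrm{dist}}

\title{Private Online Prediction without a Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{private online prediction}, introduced by Kaplan et al.~\cite{KMMNS23} (NeurIPS 2023), an algorithm predicts the labels of a stream of examples, and each example must stay hidden from the predictions made in all other rounds. For a general class of Littlestone dimension $d$, the known mistake bounds either grow with the length $T$ of the stream or are doubly exponential in $d$.

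We give bounds that are \emph{polynomial in $d$ and independent of $T$}, and that hold against adaptive adversaries. In the realizable setting, we efficiently turn any online learner with mistake bound $d$ into an $(\varepsilon,\delta)$-private predictor that makes $\tilde O(d^2/\varepsilon^2)$ mistakes on an infinite stream. In the agnostic setting, we give a private predictor that makes at most $(1+\alpha)\cdot\opt+\tilde O(d^2/(\alpha\varepsilon^2))$ expected mistakes on every interval of rounds, where $\opt$ is the number of errors of the best concept on that interval.
\end{abstract}

\section{Introduction}
In the mistake bound model~\cite{Littlestone88}, a learner receives a point $x_t\in X$ in each round, predicts a label $\hat y_t\in\{\pm1\}$, and then sees the true label $y_t$. If the labels agree with a concept from a class $\cC\subseteq\{\pm1\}^X$, the optimal deterministic mistake bound is the Littlestone dimension $d=\Ldim(\cC)$. If the best concept makes $\opt$ errors, a randomized learner can achieve $\opt+O(\sqrt{d\cdot\opt}+d)$ expected mistakes~\cite{FHMM23}. Neither bound involves the number of rounds $T$, so the learner can be left running forever.

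When the examples belong to individuals, one would like the learner to be differentially private~\cite{DMNS06}. Golowich and Livni~\cite{GL21} studied learners that publish a hypothesis in every round, and showed that every Littlestone class can be learned privately with $O_d(\log T)$ mistakes. Later work made the dependence on $d$ polynomial~\cite{Lyu25}, and treated adaptive adversaries and agnostic streams~\cite{LWY25}. In this model, growth with $T$ is unavoidable when $\delta$ is small. Cohen et al.~\cite{CLNSS24} proved a lower bound of $\Omega(\log T)$ for point functions. Sanyal~\cite{Sanyal26} proved a lower bound of $\Omega(\min\{(d/\varepsilon)(\log T)^{2/3},d/\delta\})$ for every class with $d\ge2$.

Kaplan et al.~\cite{KMMNS23} considered a different interface, in which no hypothesis is published and each individual receives only the prediction for her own point. They transformed any learner with mistake bound $d$ into a private predictor with $\tilde O(d^2/\varepsilon^2)\cdot\mathrm{polylog}(T)$ mistakes.

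For predictors, the dependence on $T$ can be removed. For \textbf{point functions}, Cohen et al.~\cite{CLNSS24} gave a private predictor whose mistake bound does not depend on $T$. For a \textbf{general Littlestone class}, Sanyal~\cite{Sanyal26} recently gave a private predictor with
\[
2^{2^{O(d^2)}}\cdot\varepsilon^{-2}\log^2\frac{2}{\varepsilon\delta}
\]
expected mistakes against an oblivious adversary in the realizable setting.

The price of removing $T$ has thus been a doubly exponential dependence on the dimension, and we ask whether this price is necessary.
\begin{mdframed}
\begin{center}
Does every class of Littlestone dimension $d$ have a private predictor that makes only $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ mistakes on an infinite stream?
\end{center}
\end{mdframed}

\subsection{Stream models.}
The results in this area differ in how the stream is chosen and in how it is labeled.
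\begin{itemize}
    \item \textbf{Oblivious adversary.} All examples are fixed before the first round.
    \item \textbf{Adaptive adversary.} The example $(x_t,y_t)$ may depend on the predictions in rounds $1,\dots,t-1$.
    \item \textbf{Realizable stream.} Every prefix of the stream is consistent with some concept in $\cC$.
    \item \textbf{Agnostic stream.} The labels are arbitrary, and the predictor is compared with the best concept in hindsight.
\end{itemize}
All our upper bounds hold against adaptive adversaries. Realizability is used only for accuracy, and privacy holds on every stream.

\subsection{Our Result}
We answer the question affirmatively, with two predictors. Neither of them takes $T$ as an input.
\begin{enumerate}
    \item \textbf{Realizable streams (Theorem~\ref{thm:realizable}).} Given black-box access to a deterministic online learner with mistake bound $d$, we construct an $(\varepsilon,\delta)$-private predictor that makes
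    \[
    O\left(\frac{d^2}{\varepsilon^2}\log^3\frac{d}{\varepsilon\delta}\right)
    \]
    mistakes, in expectation and with high probability. It calls the learner $\tilde O(d/\varepsilon^2)$ times per round.

    \item \textbf{Agnostic streams (Theorem~\ref{thm:agnostic}).} For every class of Littlestone dimension $d$ and every $\alpha\in(0,1]$, we construct an $(\varepsilon,\delta)$-private predictor whose expected number of mistakes on any interval $I$ of rounds is at most
    \[
    (1+\alpha)\cdot\E[\opt_I]+O\left(\frac{d^2}{\alpha\varepsilon^2}\log^3\frac{d}{\alpha\varepsilon\delta}\right).
    \]
    Here $\opt_I$ is the number of errors of the best concept on $I$. If an upper bound $L$ on $\opt_I$ is known, tuning $\alpha$ gives regret $\tilde O(d\sqrt L/\varepsilon+d^2/\varepsilon^2)$.
\end{enumerate}
Table~\ref{tab:comparison} places these bounds next to the earlier ones.

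\begin{table}[t]
\centering
\small
\begin{tabular}{lll}
\hline
\textbf{Setting} & \textbf{Mistakes} & \textbf{Reference}\\
\hline
Realizable, adaptive, black-box & $\tilde O(d^2)\cdot\mathrm{polylog}(T)$ & \cite{KMMNS23}\\
Realizable, point functions & $O(1)$ & \cite{CLNSS24}\\
Realizable, oblivious, any Littlestone class & $2^{2^{O(d^2)}}$ & \cite{Sanyal26}\\
\hline
Realizable, adaptive, black-box & $\tilde O(d^2)$ & this work\\
Agnostic, adaptive, any Littlestone class & $(1+\alpha)\cdot\opt+\tilde O(d^2/\alpha)$ & this work\\
\hline
\end{tabular}
\caption{Mistake bounds for private online prediction, for fixed $\varepsilon$ and $\delta$.}
\label{tab:comparison}
\end{table}

\subsection{The main ideas}
\begin{enumerate}
    \item \textbf{Ideas from previous works.}
    \begin{enumerate}
        \item \textbf{An ensemble of learners.} Kaplan et al.~\cite{KMMNS23} run $k$ copies of a non-private learner, give each example to one random copy, and predict by a noisy majority. A round with a divided vote is likely to use up one of the $dk$ mistakes available to the copies, so there are few such rounds. Our first predictor starts from this construction.
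        \item \textbf{Paying only for a target outcome.} The target-charging technique of Cohen and Lyu~\cite{CL23} bounds the privacy loss of many computations in terms of the number of times a designated outcome occurs. We prove a weighted version in which that outcome is a mistake of the predictor.
    \end{enumerate}

    \item \textbf{A sentinel in place of the horizon.} To make finitely many mistakes, we turn the noise off when the vote is lopsided. This costs a small additive term $\zeta$ in privacy in every round where the vote is near the cutoff. On a non-realizable stream there can be infinitely many such rounds. Counting them privately and then halting would bring back the $\log T$ factor, which is inherent in private counting~\cite{CLNSS24}.

    We instead keep one more learner, the \emph{sentinel}, and show it each example with probability $\delta/10$. By a folklore observation, everything it does is $(0,\delta/10)$-private, including the exact time at which it exceeds its mistake bound. The sentinel errs in up to about $d/\delta$ rounds, so it is useless as a predictor. We use it to make sure that only $\mathrm{poly}(d,1/\varepsilon,1/\delta)$ rounds near the cutoff can depend on any one example. The cost of decreasing $\zeta$ is logarithmic, so this weak bound is enough.
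    \begin{enumerate}
        \item \textbf{Realizable streams.} A copy that has exceeded its mistake bound votes with the sentinel. Once the predictor itself has made too many mistakes, each further mistake gives the sentinel one extra vote. The first rule bounds the number of rounds near the cutoff, and the second bounds the number of mistakes that we pay for.
        \item \textbf{Agnostic streams.} We use multiplicative weights with a weight floor~\cite{LW94}, and add the sentinel as an expert. Since $\cC$ may be infinite, we replace the sum of the weights by a norm defined through decision trees. This norm is additive up to a factor $1-\gamma$ when the class is split on a point, and it gives the whole class size at most $\gamma^{-d}$. The influence of an example fades because we discount the past after every mistake of the predictor.
    \end{enumerate}
\end{enumerate}

\subsection{Discussion and Open Questions}
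In private online prediction, the factors of $\log T$ can be replaced by factors of $\log(d/\varepsilon\delta)$. Three questions remain.
\begin{enumerate}
    \item \textbf{The optimal bound on infinite streams.} A group privacy argument shows that $\Omega(d\log(\varepsilon/\delta)/\varepsilon)$ mistakes are necessary for some classes when $\delta\ll\varepsilon$ (Appendix~\ref{app:lower}). In particular, our results cannot extend to pure privacy. Our upper bound is quadratic in $d/\varepsilon$, and for constant $d$ it has one more logarithmic factor than the bound in~\cite{Sanyal26}. Can the lower bound be matched with no dependence on $T$?
    \item \textbf{Adapting to the best concept.} The agnostic predictor takes $\alpha$ as an input. Can a single predictor achieve regret $\tilde O(d\sqrt{\opt}/\varepsilon+d^2/\varepsilon^2)$ on all prefixes of the stream?
    \item \textbf{Efficiency on agnostic streams.} The norm in Section~\ref{sec:agnostic} is a supremum over all decision trees. For which classes can the same guarantee be obtained in polynomial time?
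\end{enumerate}

\section{Prediction Model}
We use the privacy notion of Kaplan et al.~\cite{KMMNS23}, which they call challenge differential privacy. For oblivious adversaries it is joint differential privacy~\cite{KPRU14}.

\begin{mdframed}
\textbf{Private Online Prediction.}

A predictor $\mathcal A$ interacts with an adversary for $T$ rounds, and is not told $T$. A bit $b\in\{0,1\}$, called the \emph{world}, is hidden from the adversary. In an \emph{ordinary} round $t$:
\begin{enumerate}
    \item The adversary chooses $(x_t,y_t)\in X\times\{\pm1\}$, based on what it has seen so far.
    \item $\mathcal A$ receives $x_t$ and outputs $\hat y_t\in\{\pm1\}$, which is shown to the adversary.
    \item $\mathcal A$ receives $y_t$.
\end{enumerate}
At most once, the adversary may instead declare a \emph{challenge} round and choose two examples $(x_t^0,y_t^0)$ and $(x_t^1,y_t^1)$. Then $\mathcal A$ processes $(x_t^b,y_t^b)$ as usual, but its prediction is not shown. The \emph{view} of the adversary consists of its own coins and the predictions shown to it.
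\end{mdframed}

\begin{definition}
The predictor $\mathcal A$ is \emph{$(\varepsilon,\delta)$-private} if for every $T$, every adversary, every set $E$ of views and both values of $b$,
\[
\Pr[\text{view}\in E\mid\text{world }b]\le e^{\varepsilon}\Pr[\text{view}\in E\mid\text{world }1-b]+\delta .
\]
\end{definition}

Accuracy is measured in interactions with no challenge round. We write $m_t=\one[\hat y_t\ne y_t]$, and for an interval $I$ of rounds we write
\[
M_I=\sum_{t\in I}m_t,\qquad \opt_I=\min_{h\in\cC}\sum_{t\in I}\one[h(x_t)\ne y_t].
\]
Our mistake bounds hold for every $T$ with the same predictor, so they pass to infinite streams by monotone convergence. By conditioning on its coins, we may assume that the adversary is deterministic.

\section{Preliminaries}
Throughout, $d\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and we set
\[
p=\delta/10,\qquad \Lambda=\ln(1/p).
\]
We write $z_+=\max\{z,0\}$ and $\sig(z)=1/(1+e^{-z})$. The inverse of $\sig$ is $\logit(r)=\ln\frac{r}{1-r}$.

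\subsection{Learning Theory}
\begin{definition}[Littlestone dimension~\cite{Littlestone88}]
A \emph{decision tree} is a finite binary tree in which each internal node is labeled by a point of $X$ and has two outgoing edges, labeled $+1$ and $-1$. A concept $h$ \emph{reaches} the leaf obtained by following the edge $h(x)$ at each node labeled $x$. The dimension $\Ldim(\cC)$ is the largest depth of a complete decision tree in which every leaf is reached by some concept of $\cC$. We set $\Ldim(\emptyset)=-1$.
\end{definition}

A deterministic online learner has \emph{mistake bound $d$} if it errs at most $d$ times on every realizable sequence. We assume that it outputs some label on non-realizable sequences as well.

\begin{fact}[\cite{Littlestone88}]\label{fact:ldim}
Let $\Ldim(\cC)\le j$, where $j\ge0$. For every $x\in X$, at least one of the classes $\{h\in\cC:h(x)=+1\}$ and $\{h\in\cC:h(x)=-1\}$ has Littlestone dimension at most $j-1$. Moreover, $\cC$ has a deterministic online learner with mistake bound $j$.
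\end{fact}

We often bound a number of rounds by the following consequence of linearity of expectation.

\begin{fact}\label{fact:count}
Suppose that some rounds are marked, and that whether a round is marked is determined before its coins are tossed. Suppose that a certain event occurs in each marked round with conditional probability at least $\pi>0$, and can occur at most $n$ times in total. Then the expected number of marked rounds is at most $n/\pi$.
\end{fact}

\subsection{A Generic Framework}\label{sec:generic}
Both of our predictors have the form of Algorithm~\ref{alg:generic}. The state is divided into a sentinel state, which depends only on a sparse random subsequence of the examples, and a main state.

\begin{algorithm}[ht]
\caption{SentinelPredictor}\label{alg:generic}
For $t=1,2,\dots$:
\begin{enumerate}
    \item Receive $x_t$, and compute a probability $\pi_t$ from $x_t$ and the two states.
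    \item Draw $U_t$ uniformly from $[0,1)$. Output $\hat y_t=+1$ if $U_t<\pi_t$, and $\hat y_t=-1$ otherwise.
    \item Receive $y_t$. Toss fresh coins $\xi_t$, which include a \emph{sampling bit} that is $1$ with probability $p$.
    \item If the sampling bit is $1$, update the sentinel state deterministically, using only $(x_t,y_t)$.
    \item Update the main state deterministically, using $(x_t,y_t,m_t,\xi_t)$ and the old and new sentinel states.
\end{enumerate}
\end{algorithm}

Fix an adversary and a number of rounds $T$. In the \emph{modified game}, the sampling bit of the challenge round is set to $0$. The \emph{record} of an ordinary round is $(m_t,\xi_t)$, and the record of the challenge round is $(U_t,\xi_t)$. A \emph{history} is a sequence of records.

A history determines the view, and hence the next move of the adversary. It also determines the state of the predictor in each of the two worlds, even if it has probability zero in that world. We use the superscript $b$ for quantities computed from the history in world $b$.

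\begin{observation}\label{obs:sentinel}
Along every history of the modified game, the sentinel state is the same in both worlds.
\end{observation}

For an ordinary round $t$, let $q_t^b$ be the probability that $m_t=1$ in world $b$, given the history before round $t$. We call the round \emph{hard} if $q_t^0\ne q_t^1$. The next claim reduces privacy to two conditions on hard rounds. Its proof is in Appendix~\ref{app:generic}.

\begin{claim}[Privacy of SentinelPredictor]\label{clm:generic}
Let $\zeta>0$. Suppose that for every adversary and every $T$, one can assign to each hard round $t$ of the modified game two numbers $r_t^0,r_t^1\in(0,1)$, determined by the preceding history, such that the following conditions hold with $a_t=|\logit(r_t^0)-\logit(r_t^1)|$.
\begin{enumerate}
    \item Along every history, each hard round has $a_t\le\frac{\varepsilon}{12\Lambda}$, and $\sum_{t\text{ hard}}a_t^2m_t\le\frac{\varepsilon^2}{24\Lambda}$.
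    \item For both values of $b$, each hard round has $|q_t^b-r_t^b|\le\zeta$, and the expected number of hard rounds in world $b$ is at most $p/\zeta$.
\end{enumerate}
Then Algorithm~\ref{alg:generic} is $(\varepsilon,\delta)$-private.
\end{claim}

\section{Private Prediction on Realizable Streams}\label{sec:realizable}
In this section we are given a deterministic learner $\mathcal L$ with mistake bound $d$. We run $k+1$ copies of it. One copy is the sentinel, and the other $k$ are called \emph{voters}. A copy is \emph{charged} when it is given an example that it predicts wrongly. After $d+1$ charges it is \emph{retired} and ignores all further examples.

On a realizable stream no copy is ever retired, and with high probability the sentinel has no effect on the predictions. On an arbitrary stream, we show that every hard round has probability at least $p$ of charging some copy. Since the total number of charges is bounded, so is the expected number of hard rounds.

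\subsection{The Predictor for Realizable Streams}
Let $k$ be an integer that satisfies
\begin{equation}\label{eq:k}
k\ge\frac{8640\,d\,\Lambda\ln^2(1/\zeta)}{\varepsilon^2},\qquad\text{where }\ \zeta=\frac{p^2}{(k+1)(d+1)},
\end{equation}
and let $\kappa=\frac2k\ln(1/\zeta)$. The main state of Algorithm~\ref{alg:ensemble} consists of the voters and the counter $M$.

\begin{algorithm}[ht]
\caption{EnsemblePredictor}\label{alg:ensemble}
\textbf{Initialization:} A fresh sentinel, $k$ fresh voters, and $M=0$.

For $t=1,2,\dots$:
\begin{enumerate}
    \item Receive $x_t$. If the sentinel is retired, output $+1$ and skip the remaining steps.
    \item Let $s_t$ be the prediction of the sentinel on $x_t$. For $i\in[k]$, let $f_{i,t}=s_t$ if voter $i$ is retired, and otherwise let $f_{i,t}$ be its prediction on $x_t$. Set
    \[
    v_t=\sum_{i=1}^k f_{i,t}+(M-8dk)_+\cdot s_t .
    \]
    \item If $|v_t|\ge k/2$, output $\sign(v_t)$. Otherwise, output $+1$ with probability $\sig(\kappa v_t)$ and $-1$ with the remaining probability.
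    \item Receive $y_t$, and set $M\leftarrow M+m_t$.
    \item Give $(x_t,y_t)$ to one uniformly random voter. Independently, with probability $p$, give it to the sentinel.
\end{enumerate}
\end{algorithm}

\subsection{Analysis}
We begin with privacy, and work in the modified game. Let $M_t$ be the value of $M$ at the start of round $t$.

\begin{claim}\label{clm:hard}
Along every history, every hard round $t$ satisfies $|v_t^0-v_t^1|\le3$. Moreover, in each world $b$:
\begin{enumerate}
    \item $M_t^b<10dk$.
    \item The sentinel is not retired, and either $s_t\ne y_t$ or at least $k/5$ voters that are not retired predict $-y_t$.
\end{enumerate}
\end{claim}
\begin{proof}
By Observation~\ref{obs:sentinel}, the sentinel is the same in both worlds. It is not retired, since otherwise both worlds would output $+1$ and the round would not be hard.

The history specifies which voter receives each example. Hence all voters are the same in both worlds, except possibly the one that received the challenge example. The history also specifies $m_u$ for each ordinary round $u$, so $|M_t^0-M_t^1|\le1$. Together these give $|v_t^0-v_t^1|\le2+1=3$.

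If both $|v_t^0|$ and $|v_t^1|$ were at least $k/2$, the two values would have the same sign, and the round would not be hard. Thus $|v_t^b|<k/2+3$ in both worlds. Since $|v_t^b|\ge M_t^b-8dk-k$, we get $M_t^b<8dk+3k/2+3\le10dk$.

Finally, suppose that $s_t=y_t$, and let $n$ be the number of indices $i$ with $f_{i,t}^b=-y_t$. None of these voters is retired, because retired voters vote for $s_t$. We have $k-2n\le y_tv_t^b<k/2+3$. Hence $n>k/4-3/2\ge k/5$, as $k\ge30$.
\end{proof}

\begin{claim}\label{clm:fewhard}
In each world, the expected number of hard rounds is at most $(k+1)(d+1)/p$.
\end{claim}
\begin{proof}
Whether a round is hard is determined before its coins are tossed. By Claim~\ref{clm:hard}, a hard round charges some copy with probability at least $\min\{p,1/5\}=p$. There are at most $(k+1)(d+1)$ charges in total, so Fact~\ref{fact:count} applies.
\end{proof}

\begin{corollary}[Privacy Guarantee]
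Algorithm~\ref{alg:ensemble} is $(\varepsilon,\delta)$-private.
\end{corollary}
\begin{proof}
We apply Claim~\ref{clm:generic} with $r_t^b=\sig(-\kappa y_tv_t^b)$. If $|v_t^b|<k/2$ then $q_t^b=r_t^b$, and otherwise $|q_t^b-r_t^b|\le e^{-\kappa k/2}=\zeta$. The bound in Claim~\ref{clm:fewhard} equals $p/\zeta$, so the second condition holds.

By Claim~\ref{clm:hard} and~\eqref{eq:k}, we have $a_t\le3\kappa=6\ln(1/\zeta)/k\le\varepsilon/(12\Lambda)$. Each hard round with $m_t=1$ increases $M^0$, and no round is hard once $M^0\ge10dk$. So every history has at most $10dk$ such rounds, and
\[
\sum_{t\text{ hard}}a_t^2m_t\le9\kappa^2\cdot10dk=\frac{360\,d\ln^2(1/\zeta)}{k}\le\frac{\varepsilon^2}{24\Lambda}.
\]
This is the first condition.
\end{proof}

We now turn to accuracy, for an adaptive adversary that keeps the stream realizable. Each copy sees a realizable subsequence, so it is charged at most $d$ times and is never retired. Call a round \emph{bad} if more than $k/4$ voters predict $-y_t$, and let $W$ be the number of bad rounds.

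\begin{claim}\label{clm:bad}
We have $\E[W]\le4dk$ and $\Pr[W>8dk]\le e^{-dk/4}$.
\end{claim}
\begin{proof}
A bad round charges a voter with conditional probability at least $1/4$, and the voters are charged at most $dk$ times in total. Fact~\ref{fact:count} gives the first bound. If $W>8dk$, then the first $8dk$ bad rounds produce at most $dk$ charges. By stochastic domination and the Chernoff bound, this has probability at most $\Pr[\mathrm{Bin}(8dk,1/4)\le dk]\le e^{-dk/4}$.
\end{proof}

\begin{corollary}[Accuracy Guarantee]
On a realizable stream, Algorithm~\ref{alg:ensemble} makes at most $8dk$ mistakes with probability at least $1-e^{-dk/4}$, and at most $5dk$ mistakes in expectation.
\end{corollary}
\begin{proof}
In a round that is not bad, $y_t\sum_if_{i,t}\ge k/2$. A mistake in such a round is therefore possible only if $M_t>8dk$ and $s_t\ne y_t$. In particular, the first $8dk+1$ mistakes all occur in bad rounds. With Claim~\ref{clm:bad}, this proves the first statement.

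It also shows that every mistake outside the bad rounds is a round with $s_t\ne y_t$ that comes after the $(8dk+1)$-th bad round. Condition on the interaction up to the end of that bad round. Each later round with $s_t\ne y_t$ charges the sentinel with probability $p$, so by Fact~\ref{fact:count} there are at most $d/p$ of them in expectation. The expected number of mistakes is thus at most $4dk+e^{-dk/4}\cdot d/p\le5dk$, where we used $k\ge4\Lambda$.
\end{proof}

The choice of $k$ in Appendix~\ref{app:realizable} now gives our first theorem.

\begin{theorem}\label{thm:realizable}
Let $\cC$ have a deterministic online learner $\mathcal L$ with mistake bound $d$. There is an $(\varepsilon,\delta)$-private predictor that makes
\[
O\left(\frac{d^2}{\varepsilon^2}\log^3\frac{d}{\varepsilon\delta}\right)
\]
mistakes on every adaptively chosen realizable stream, of finite or infinite length. The bound holds both in expectation and with probability at least $1-\delta$. The predictor makes $O(d\varepsilon^{-2}\log^3(d/\varepsilon\delta))$ black-box calls to $\mathcal L$ per round. In particular, the bound holds with $d=\Ldim(\cC)$ whenever $1\le\Ldim(\cC)<\infty$.
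\end{theorem}

The only property of realizable sequences that we used is closure under taking subsequences. The theorem therefore also applies to promise problems, such as learning halfspaces with a margin by the Perceptron algorithm.

\section{Private Prediction on Agnostic Streams}\label{sec:agnostic}
In this section we fix a class $\cC$ with $\Ldim(\cC)=d$ and a number $\alpha\in(0,1]$. The predictor may now make infinitely many mistakes, so the first condition of Claim~\ref{clm:generic} requires the effect of the challenge example to fade. We keep a weight for each concept, and after every mistake of the predictor we raise all weights to a power $1-\rho$. This shrinks the difference between the two worlds geometrically.

Discounting does not bound the number of hard rounds, because there may be long stretches of hard rounds with no mistakes. For this we use the sentinel in two ways. We include it as an expert, so that a long stretch of hard rounds forces it to make errors. We also reset all weights after it has been charged many times, which makes the two worlds identical.

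\subsection{Additional Preliminaries}
Fix $\gamma\in(0,1/2]$. For a leaf $u$ of a decision tree, let $|u|$ be its depth, and let $\cC_u$ be the set of concepts in $\cC$ that reach it.

\begin{definition}[Tree norm]
For a bounded function $w:\cC\to[0,\infty)$, define
\[
N(w)=\sup_{\mathcal T}\ \sum_{u\text{ a leaf of }\mathcal T}(1-\gamma)^{|u|}\sup_{h\in\cC_u}w(h).
\]
Here $\mathcal T$ ranges over all decision trees, and the supremum over an empty set is $0$.
\end{definition}

For $x\in X$ and $y\in\{\pm1\}$, let $w_{x,y}(h)=w(h)\cdot\one[h(x)=y]$. The upper bound in the second part of the next lemma is a weighted form of the Sauer--Shelah lemma for the Littlestone dimension~\cite{BPS09,Bhaskar21}.

\begin{lemma}\label{lem:norm}
The tree norm has the following properties.
\begin{enumerate}
    \item It is monotone, positively homogeneous and subadditive.
    \item $\sup w\le N(w)\le\gamma^{-d}\sup w$.
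    \item $N(w)\ge(1-\gamma)\left(N(w_{x,+1})+N(w_{x,-1})\right)$ for every $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part holds for each fixed tree and is preserved by the supremum. The tree with a single leaf gives $N(w)\ge\sup w$.

For the upper bound, we show that every class $V$ with $\Ldim(V)\le j$ and every tree satisfy
\[
\sum_{u:\,V_u\ne\emptyset}(1-\gamma)^{|u|}\le\gamma^{-j}.
\]
We use induction on the size of the tree. The inequality is clear if $V$ is empty or the tree is a single leaf. Otherwise, Fact~\ref{fact:ldim} at the root and the induction hypothesis bound the sum by
\[
(1-\gamma)\left(\gamma^{-j}+\gamma^{-(j-1)}\right)=(1-\gamma^2)\gamma^{-j}\le\gamma^{-j}.
\]

For the third part, take any two trees and attach them to the edges $+1$ and $-1$ of a root labeled $x$. The value of the new tree for $w$ is $1-\gamma$ times the sum of the values of the two trees for $w_{x,+1}$ and $w_{x,-1}$, respectively. Now take suprema over both trees.
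\end{proof}

We add an expert $\star$, whose prediction $\star(x_t)$ in round $t$ is that of the current sentinel. For weights $w$ on $\cC^\star=\cC\cup\{\star\}$, define
\[
Z(w)=N(w|_{\cC})+w(\star).
\]
Then $Z$ satisfies parts 1 and 3 of Lemma~\ref{lem:norm} with $x=x_t$, and $\sup w\le Z(w)\le2\gamma^{-d}\sup w$.

To compare the two worlds we use Hilbert's projective distance (see~\cite{Birkhoff57}). For weights that are bounded above and bounded away from zero, it is
\[
\dist(w,w')=\sup_h\ln\frac{w(h)}{w'(h)}-\inf_h\ln\frac{w(h)}{w'(h)}.
\]
It satisfies the triangle inequality. Also, $\dist(w,w')\le\Delta$ holds exactly when $cw'\le w\le ce^{\Delta}w'$ for some $c>0$. This gives the following fact.

\begin{fact}\label{fact:dist}
The distance does not change if one argument is multiplied by a positive constant, or if both are multiplied by the same positive function. It does not increase if a monotone, positively homogeneous map is applied to both arguments. Raising both arguments to the power $1-\rho>0$ multiplies it by $1-\rho$.
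\end{fact}

\subsection{The Predictor for Agnostic Streams}
We set
\[
\theta=\frac{\gamma^{d+1}}{2},\qquad B=\ln\frac1\theta,\qquad \eta=\frac{\alpha\varepsilon^2}{8640\,\Lambda B},\qquad \rho=\frac{\alpha\eta}{10B},\qquad K=\left\lceil\frac1\rho\right\rceil,\qquad \omega=\frac{\alpha p^2}{160K(d+1)},
\]
and we require $\gamma$ to be small enough that
\begin{equation}\label{eq:gamma}
\gamma\le\frac{\alpha\eta\omega}{240}.
\end{equation}
Note that $Z(\one)\le\gamma/\theta$, where $\one$ is the all-ones weight function. Note also that $\eta\le\alpha/10$ and $\omega\le\alpha/10$. Finally, let
\[
g(v)=v+\sign(v)\cdot\left(|v|-\ln(10/\alpha)\right)_+ .
\]
This function is odd, increasing and $2$-Lipschitz. Its steeper tails make the cost of the cutoff quadratic in $\omega$, while the progress made in a round near the cutoff is linear in $\omega$.

In Algorithm~\ref{alg:weights}, the main state is $w$. The sentinel state consists of the current sentinel and the number of replacements so far. At the start of each round, $\theta\le w\le1$ and $\sup w=1$.

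\begin{algorithm}[ht]
\caption{TreeWeightsPredictor}\label{alg:weights}
\textbf{Initialization:} $w=\one$ on $\cC^\star$. The sentinel is a fresh learner for $\cC$ with mistake bound $d$.

For $t=1,2,\dots$:
\begin{enumerate}
    \item Receive $x_t$, and set $v_t=\ln\left(Z(w_{x_t,+1})/Z(w_{x_t,-1})\right)\in[-\infty,\infty]$.
    \item If $|v_t|\ge\ln(1/\omega)$, output $\sign(v_t)$. Otherwise, output $+1$ with probability $\sig(g(v_t))$ and $-1$ with the remaining probability.
    \item\label{step:loss} Receive $y_t$. Multiply $w(h)$ by $e^{-\eta}$ for every $h\in\cC^\star$ with $h(x_t)\ne y_t$.
    \item\label{step:floor} Replace $w$ by $\max\{w,\ \theta\sup w\}$, and then divide it by its supremum.
    \item\label{step:discount} If $m_t=1$, replace $w$ by $w^{1-\rho}$.
    \item\label{step:reset} With probability $p$, give $(x_t,y_t)$ to the sentinel. If it has now been charged $d+1$ times, replace it by a fresh learner. At every $K$-th replacement, \emph{reset} $w$ to $\one$.
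\end{enumerate}
\end{algorithm}

\subsection{Analysis}
Let $w$ be the weights at the start of round $t$. The share of the wrong label and its truncation are
\[
\ell_t=\frac{Z(w_{x_t,-y_t})}{Z(w_{x_t,+1})+Z(w_{x_t,-1})}=\sig(-y_tv_t),\qquad \bar\ell_t=\ell_t\cdot\one[\ell_t\ge\omega/4].
\]
For $h\in\cC^\star$ we use the potential $\Psi_h(w)=\ln(Z(w)/w(h))$, which is invariant under rescaling $w$. At the start of a round, and after Step~\ref{step:discount}, it lies in $[0,2B]$. Immediately after a reset it is at most $B$.

\begin{claim}\label{clm:q}
The conditional probability $q_t$ of a mistake in round $t$ satisfies $q_t\le(1+\alpha/10)\bar\ell_t$.
\end{claim}
\begin{proof}
If $y_tv_t\ge\ln(1/\omega)$, then $q_t=0$. Otherwise $\ell_t>\omega/(1+\omega)\ge\omega/2$, so $\bar\ell_t=\ell_t$, and there are two cases. If $y_tv_t\ge-\ln(10/\alpha)$, then $g(y_tv_t)\ge y_tv_t$, and so $q_t=\sig(-g(y_tv_t))\le\ell_t$. If $y_tv_t<-\ln(10/\alpha)$, then $(1+\alpha/10)\ell_t>1\ge q_t$.
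\end{proof}

\begin{claim}\label{clm:potential}
Let $w^+$ be the weights after Step~\ref{step:discount} of round $t$. For every $h\in\cC^\star$,
\[
\Psi_h(w^+)-\Psi_h(w)\le\eta\cdot\one[h(x_t)\ne y_t]-\left(1-\frac{\alpha}{10}\right)\eta\bar\ell_t+\frac{\alpha\eta}{10}m_t .
\]
\end{claim}
\begin{proof}
Let $w'$ be the weights after Step~\ref{step:loss}, and let $w''=\max\{w',\theta\sup w'\}$. Since $w\ge\theta$ and $\sup w'\le1$, we have $w''\le w$. Hence $Z(w'')\le Z(w)$.

We also have $w''\le w'+\theta\one$. By subadditivity and $Z(\one)\le\gamma/\theta$,
\[
Z(w'')\le Z(w_{x_t,y_t})+e^{-\eta}Z(w_{x_t,-y_t})+\gamma .
\]
Part 3 of Lemma~\ref{lem:norm} and $Z(w)\ge1$ now give
\[
\frac{Z(w'')}{Z(w)}\le\frac{1-(1-e^{-\eta})\ell_t}{1-\gamma}+\gamma\le1-(1-e^{-\eta})\ell_t+3\gamma .
\]
Here $1-e^{-\eta}\ge\eta-\eta^2/2\ge(1-\alpha/20)\eta$. If $\ell_t\ge\omega/4$, then~\eqref{eq:gamma} gives $3\gamma\le\alpha\eta\ell_t/20$. If $\ell_t<\omega/4$, we use $Z(w'')\le Z(w)$ instead. In both cases,
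\[
\ln Z(w'')-\ln Z(w)\le-(1-\alpha/10)\eta\bar\ell_t .
\]
Moreover, $\ln w''(h)\ge\ln w(h)-\eta\cdot\one[h(x_t)\ne y_t]$, and the division in Step~\ref{step:floor} does not change $\Psi_h$.

After that division all weights lie in $[\theta,1]$. So Step~\ref{step:discount}, if it is executed, multiplies each weight by a factor between $1$ and $\theta^{-\rho}$. It therefore increases $\Psi_h$ by at most $\rho B=\alpha\eta/10$.
\end{proof}

The next two claims concern the modified game. Let $J$ be the set of rounds after the challenge round, up to and including the round of the next reset. If there is no such reset, $J$ extends to round $T$. If there is no challenge round, $J$ is empty. By Observation~\ref{obs:sentinel}, $J$ is the same in both worlds. At the start of a round outside $J$ the two worlds have the same state, so all hard rounds lie in $J$.

\begin{claim}\label{clm:fade}
Fix a history and a hard round $t$, and let $j$ be the number of mistakes strictly between the challenge round and round $t$. Then $v_t^0$ and $v_t^1$ are finite, $|v_t^0-v_t^1|\le3\eta(1-\rho)^j$, and $\bar\ell_t^{\,b}\ge\omega/4$ in both worlds.
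\end{claim}
\begin{proof}
Both worlds enter the challenge round with the same weights $w$. In either world, Step~\ref{step:loss} produces weights at distance at most $\eta$ from $w$. The map $w\mapsto\max\{w,\theta\sup w\}$ is monotone and positively homogeneous, and it fixes $w$. By Fact~\ref{fact:dist}, the distance from $w$ is still at most $\eta$ after Step~\ref{step:floor}. Step~\ref{step:discount} moves the weights by a distance of at most $\rho B\le\eta/10$. Thus $\dist(w^0,w^1)\le3\eta$ after the challenge round.

In each later round the two worlds have the same example, the same sentinel prediction and the same mistake indicator. By Fact~\ref{fact:dist}, Steps~\ref{step:loss} and~\ref{step:floor} do not increase the distance, and each mistake multiplies it by $1-\rho$. So at the start of round $t$ the distance is at most $\Delta=3\eta(1-\rho)^j$.

Choose $c>0$ with $cw^1\le w^0\le ce^{\Delta}w^1$. For both labels $y$,
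\[
cZ(w^1_{x_t,y})\le Z(w^0_{x_t,y})\le ce^{\Delta}Z(w^1_{x_t,y}).
\]
If these quantities vanished for some $y$, both worlds would output $-y$, and the round would not be hard. Hence $v_t^0$ and $v_t^1$ are finite and differ by at most $\Delta\le1$.

Since the round is hard, $|v_t^b|<\ln(1/\omega)$ in at least one world. So $|v_t^b|<\ln(1/\omega)+1$ in both worlds, which gives $\ell_t^b\ge\omega/(\omega+e)\ge\omega/4$.
\end{proof}

\begin{claim}\label{clm:fewhard2}
In each world, the expected number of hard rounds is at most $16K(d+1)/(\omega p)$.
\end{claim}
\begin{proof}
Fix a world. Whether $t\in J$ is determined before round $t$. The sentinels are charged at most $K(d+1)$ times during $J$, and each round of $J$ in which $\star$ errs produces a charge with probability $p$. By Fact~\ref{fact:count}, the expected number of errors of $\star$ in $J$ is at most $K(d+1)/p$.

By Claim~\ref{clm:q}, the conditional expectation of $(1-\frac{\alpha}{10})\bar\ell_t-\frac{\alpha}{10}m_t$ given the past is at least $\bar\ell_t/2$. We sum Claim~\ref{clm:potential} over $t\in J$ with $h=\star$. The sum telescopes, because no reset occurs before the last round of $J$. Taking expectations,
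\[
\frac\eta2\cdot\E\Big[\sum_{t\in J}\bar\ell_t\Big]\le2B+\frac{\eta K(d+1)}{p}\le\frac{2\eta K(d+1)}{p},
\]
where the last step uses $K\ge10B/\eta$. By Claim~\ref{clm:fade}, each hard round contributes at least $\omega/4$ to the sum.
\end{proof}

\begin{corollary}[Privacy Guarantee]
Algorithm~\ref{alg:weights} is $(\varepsilon,\delta)$-private.
\end{corollary}
\begin{proof}
We apply Claim~\ref{clm:generic} with $r_t^b=\sig(-g(y_tv_t^b))$ and $\zeta=e^{-g(\ln(1/\omega))}=10\omega^2/\alpha$. We have $q_t^b=r_t^b$ unless $|v_t^b|\ge\ln(1/\omega)$, and in that case $|q_t^b-r_t^b|\le\zeta$. By the choice of $\omega$, the bound in Claim~\ref{clm:fewhard2} equals $p/\zeta$. So the second condition holds.

Since $g$ is $2$-Lipschitz, Claim~\ref{clm:fade} gives $a_t\le6\eta(1-\rho)^j\le\varepsilon/(12\Lambda)$. For each value of $j$, at most one hard round has $m_t=1$. Therefore
\[
\sum_{t\text{ hard}}a_t^2m_t\le36\eta^2\sum_{j\ge0}(1-\rho)^{2j}\le\frac{36\eta^2}{\rho}=\frac{360\,\eta B}{\alpha}=\frac{\varepsilon^2}{24\Lambda},
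\]
and the first condition holds as well.
\end{proof}

For accuracy, it remains to check that resets are rare compared with the errors of any concept.

\begin{claim}\label{clm:resets}
An interval $I$ contains at most $1+\opt_I/K$ resets.
\end{claim}
\begin{proof}
Between two consecutive resets, $K$ sentinels are started and replaced. Each of them errs $d+1$ times on the examples given to it, so these examples are not realizable. Different sentinels receive different examples. Hence every concept errs at least $K$ times between two consecutive resets.
\end{proof}

\begin{corollary}[Accuracy Guarantee]
For every adaptive adversary and every fixed finite interval $I$, Algorithm~\ref{alg:weights} satisfies $\E[M_I]\le(1+\alpha)\E[\opt_I]+5B/\eta$.
\end{corollary}
\begin{proof}
Fix an outcome of the interaction, and let $h\in\cC$ attain $\opt_I$. The potential $\Psi_h$ is at most $2B$ at the start of $I$ and is never negative. Each reset increases it by at most $B$. Claims~\ref{clm:potential} and~\ref{clm:resets}, together with $B/K\le\alpha\eta/10$, give
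\[
\left(1-\frac{\alpha}{10}\right)\eta\sum_{t\in I}\bar\ell_t-\frac{\alpha\eta}{10}M_I\le3B+\left(1+\frac{\alpha}{10}\right)\eta\cdot\opt_I .
\]
This holds for every outcome, so we may take expectations. Claim~\ref{clm:q} implies $\E[\bar\ell_t]\ge(1-\alpha/10)\E[m_t]$. We obtain
\[
\left(1-\frac{3\alpha}{10}\right)\E[M_I]\le\left(1+\frac{\alpha}{10}\right)\E[\opt_I]+\frac{3B}{\eta},
\]
and the statement follows because $\alpha\le1$.
\end{proof}

The choice of $\gamma$ in Appendix~\ref{app:agnostic} now gives our second theorem.

\begin{theorem}\label{thm:agnostic}
For every class $\cC$ of Littlestone dimension $d$ and every $\alpha\in(0,1]$, there is an $(\varepsilon,\delta)$-private predictor such that for every adaptive adversary and every fixed finite interval $I$ of rounds,
\[
\E[M_I]\le(1+\alpha)\cdot\E[\opt_I]+O\left(\frac{d^2}{\alpha\varepsilon^2}\log^3\frac{d}{\alpha\varepsilon\delta}\right).
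\]
\end{theorem}

\appendix
\section{Appendix}

\subsection{Privacy of the Generic Predictor}\label{app:generic}
The proof follows the martingale argument for advanced composition~\cite{DRV10}, with the cost assigned to a target outcome as in~\cite{CL23}.

\begin{proof}[Proof of Claim~\ref{clm:generic}]
Fix an adversary and $T$. Let $P_b$ be the distribution of the history in world $b$ of the modified game. Let $R_b$ be the distribution obtained by using $r_t^b$ in place of $q_t^b$ as the probability of a mistake in each hard round.

Couple $P_b$ and $R_b$ round by round. The probability that they first differ in round $t$ is at most $\zeta\cdot P_b[t\text{ is hard}]$. By the second condition, their total variation distance is at most $p$. The original and modified games can be coupled to agree unless the sampling bit of the challenge round is $1$, which has probability at most $p$. So the view in world $b$ of the original game is within total variation distance $2p$ of the view under $R_b$.

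We now compare $R_0$ with $R_1$. Given the past, every part of a record has the same distribution under both, except for $m_t$ in a hard round. For such a round, write $r=r_t^0$ and $c=\logit(r_t^1)-\logit(r_t^0)$, so that $|c|=a_t$. Then
\[
r_t^1=\frac{re^c}{1+r(e^c-1)},\qquad 1-r_t^1=\frac{1-r}{1+r(e^c-1)}.
\]
The log-likelihood ratio of a history under $R_0$ and $R_1$ is therefore $Y=\sum_{t\text{ hard}}Y_t$, where
\[
Y_t=\ln\left(1+r(e^c-1)\right)-c\,m_t .
\]
Let $\lambda=2\Lambda/\varepsilon\ge1$ and $\beta=6\lambda^2c^2$. The first condition gives $\lambda|c|\le1/6$. Hence $\beta\le\lambda|c|$ and $|\lambda c+\beta|\le2\lambda|c|\le1$. We use $1+z\le e^z$ for all $z$, and $e^z\le1+z+z^2$ for $|z|\le1$. Under $R_0$, conditioned on the preceding history,
\begin{align*}
\E\left[e^{\lambda Y_t-\beta m_t}\right]
&=\left(1+r(e^c-1)\right)^{\lambda}\left(1+r(e^{-\lambda c-\beta}-1)\right)\\
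&\le\exp\left(r\left[\lambda(e^c-1)+e^{-\lambda c-\beta}-1\right]\right)\\
&\le\exp\left(r\left[\lambda c^2-\beta+4\lambda^2c^2\right]\right)\le1 .
\end{align*}
It follows that $\exp\left(\lambda Y-6\lambda^2\sum_{t\text{ hard}}a_t^2m_t\right)$ has expectation at most $1$ under $R_0$. By Markov's inequality and the first condition, with probability at least $1-e^{-\Lambda}=1-p$,
\[
Y\le6\lambda\cdot\frac{\varepsilon^2}{24\Lambda}+\frac{\Lambda}{\lambda}=\varepsilon .
\]
Thus $R_0[E]\le e^{\varepsilon}R_1[E]+p$ for every event $E$. The same holds with the worlds exchanged.

Returning to the original game increases the additive term to $p+2p(1+e^{\varepsilon})\le10p=\delta$.
\end{proof}

\subsection{Parameter Setting for Realizable Streams}\label{app:realizable}
Let $L=\ln\frac{2d}{\varepsilon\delta}\ge1$, and set $k=\lceil CdL^3/\varepsilon^2\rceil$ for an absolute constant $C$. Then
\begin{itemize}
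    \item $\Lambda\le3L$,
    \item $\ln(1/\zeta)=\ln\frac{(k+1)(d+1)}{p^2}=O(L+\ln C)$.
\end{itemize}
The right-hand side of~\eqref{eq:k} is $O(dL^3\ln^2C/\varepsilon^2)$, so~\eqref{eq:k} holds once $C$ is large enough. The failure probability is $e^{-dk/4}\le p\le\delta$, and the mistake bound is
\[
8dk=O\left(\frac{d^2}{\varepsilon^2}\log^3\frac{d}{\varepsilon\delta}\right).
\]

\subsection{Parameter Setting for Agnostic Streams}\label{app:agnostic}
Let $Q=\frac{Cd}{\alpha\varepsilon\delta}$ for an absolute constant $C\ge10$, and set $\gamma=Q^{-10}$. Then
\begin{itemize}
    \item $B=\ln2+10(d+1)\ln Q\le21\,d\ln Q$,
    \item $\Lambda\le\ln Q$,
    \item $K\le2/\rho=20B/(\alpha\eta)$.
\end{itemize}
For an absolute constant $c>0$ that does not depend on $C$, we get
\[
\frac{\alpha\eta\omega}{240}\ge\frac{\alpha^3\eta^2p^2}{768000\,B(d+1)}\ge\frac{c\,\alpha^5\varepsilon^4\delta^2}{d^4\ln^5Q}\ge\frac{c}{Q^5\ln^5Q}.
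\]
So~\eqref{eq:gamma} holds once $C$ is large enough. The additive term in the mistake bound is
\[
\frac{5B}{\eta}=O\left(\frac{\Lambda B^2}{\alpha\varepsilon^2}\right)=O\left(\frac{d^2}{\alpha\varepsilon^2}\log^3\frac{d}{\alpha\varepsilon\delta}\right).
\]

\subsection{A Lower Bound for Infinite Streams}\label{app:lower}
Let $\cC_d$ be the class of concepts over $\mathbb N$ that label at most $d$ points $+1$. Its Littlestone dimension is $d$.

\begin{claim}
Suppose that an $(\varepsilon,\delta)$-private predictor makes at most $M<\infty$ expected mistakes on every finite sequence realizable by $\cC_d$. Then $M\ge dn/2$, where $n=\lfloor\varepsilon^{-1}\ln(\varepsilon/(4\delta))\rfloor$.
\end{claim}
\begin{proof}
We may assume that $n\ge1$. Let $S$ be a realizable sequence with fewer than $d$ distinct positive points. We extend $S$ to a realizable sequence with one more positive point and at least $n/2$ more expected mistakes. Doing this $d$ times proves the claim.

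Let $G$ be an integer larger than $M/\delta$. Take $Gn$ points that do not appear in $S$, label them $-1$, and append them to $S$ in a uniformly random order. Divide the new positions into $G$ consecutive blocks of length $n$. In some block the expected number of mistakes is at most $\delta$. At each position of that block, the predictor outputs $+1$ with probability at most $\delta$.

Now keep everything before this block, fill the block with $n$ copies of $(z,+1)$, and stop. Here $z$ is uniform among those of the $Gn$ points that have not yet appeared. The resulting sequence is realizable.

Consider position $j$ of the block. Couple the two random sequences so that $z$ is the point at this position in the first one. The inputs received before this prediction then differ only in $j-1$ earlier rounds. Applying privacy $j-1$ times, the probability of the prediction $+1$ in the second sequence is at most
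\[
e^{\varepsilon(j-1)}\delta+\delta\cdot\frac{e^{\varepsilon(j-1)}-1}{e^{\varepsilon}-1}\le\frac{2\delta e^{\varepsilon n}}{\varepsilon}\le\frac12 .
\]
So the block contributes at least $n/2$ expected mistakes, and the same is true for some fixed realization of the sequence. The expected number of mistakes on the prefix $S$ is unchanged.
\end{proof}

\end{document}
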